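\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\VaR}{\text{V@R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Sample Complexity of Robust Stackelberg\\ Risk Preference Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who can shift the risk preferences of a population can steer its decisions. In the Stackelberg risk preference design (STRIPE) problem of Liu and Zhu, the leader seeks a distribution of risk types that is $\delta$-optimal against the worst $\epsilon$-optimal response of the follower. We determine how many samples of the uncertainty she needs. We assume bounded convex Lipschitz losses on a convex subset of the unit ball of $\R^n$, a Lipschitz loss for the leader, and law-invariant coherent types dominated by a fixed average value-at-risk. For $n\ge2$ and small $\epsilon,\delta,\beta$, the minimax sample size at confidence $1-\beta$ is, up to constant factors,
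\[
\frac{n}{\epsilon\delta^2}+\frac{\ln(1/\beta)}{\epsilon^2\delta^2}.
\]
The lower bound applies to every method and uses two types. Sample average approximation attains it for any number of types. When the follower's problem has unique minimizers and second-order growth with modulus $\iota$, the optimality compromise $\sqrt{\epsilon/\iota}$ is a sharp threshold. Above it, a dimension-free sample suffices. At any fixed fraction of it, and for small $\epsilon$, every method needs $\Omega(n)$ samples in the worst case. Finally, when the leader's loss is convex, the optimistic design is dimension-free although the robust design is not.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Risk measures describe how a decision-maker ranks random losses. Liu and Zhu \cite{LZ} proposed treating the distribution of these rankings in a population as a design variable. In their STRIPE problem, a leader chooses a distribution of risk preference types (RPTs), and a follower minimizes the resulting average risk over an $n$-dimensional decision set. The follower is only expected to be $\epsilon$-optimal. The leader guards against the worst such response and accepts an optimality compromise $\delta$.

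Two estimates in \cite{LZ} support this solution concept. The first, \cite[Lemma 3 and Theorem 3]{LZ}, concerns sample average approximation (SAA). For a fixed RPT distribution, it reaches accuracy $\epsilon'$ in the follower's problem with on the order of $(n\ln(1/\epsilon')+\ln(1/\beta))/\epsilon'^2$ samples. Locating an $\epsilon$-optimal set within distance $\delta$ calls for $\epsilon'\approx\epsilon\delta$, so this covering approach costs the leader $n/(\epsilon\delta)^2$ samples, up to a logarithm. The second, \cite[Theorem 2]{LZ}, bounds the optimality compromise under second-order growth with modulus $\iota$. For a $1$-Lipschitz leader's loss, the bound is $\sqrt{\epsilon/\iota}$ plus a term proportional to the weight of the design cost.

A single convex stochastic program can be solved from a dimension-free number of samples by stochastic approximation \cite{NJLS}. One might therefore expect a better method to remove the factor $n$ from STRIPE. In this paper, we show that no method does, and we find how much can be saved. Throughout, the follower's losses are bounded, convex and Lipschitz, the leader's loss is Lipschitz, and the types are law-invariant, coherent and dominated by a fixed average value-at-risk (AV@R).

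Our main result, Theorem \ref{thm:main}, states that for $n\ge2$ and small $\epsilon,\delta,\beta$ the minimax sample size has order $(n\epsilon+\ln(1/\beta))/(\epsilon\delta)^2$. The dimension term of the covering bound can thus be reduced by a factor $\epsilon$ and the logarithm, and by no more. The lower bound needs only a risk-neutral type and an AV@R type, with the Euclidean distance to a target as the leader's loss. It hides one direction, among exponentially many, in which the follower can stray slightly farther.

The matching upper bound must cover all RPT distributions at once, because the leader chooses hers after seeing the data. A union bound over a net of risk spectra would add a term $(\epsilon\delta)^{-5/2}$. We give a chaining argument in which this uniformity costs only a constant factor, even for a continuum of types that need not be spectral.

We then give the optimality compromise a statistical meaning. Under second-order growth around unique minimizers, the sample complexity is bounded in $n$ when $\delta>\sqrt{\epsilon/\iota}$. It is linear in $n$ when $\delta$ is a fixed fraction of $\sqrt{\epsilon/\iota}$ and $\epsilon$ is small (Theorem \ref{thm:threshold}). Hence no leader with a dimension-free sample can improve even the constant in this term. We also show that, for a convex leader's loss, the dependence on $n$ is caused by pessimism (Theorem \ref{thm:optimistic}). All results concern sample size. We make no claim about computation time.

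Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} sets up the problem and states the main theorem. Sections \ref{sec:lower} and \ref{sec:upper} prove its lower and upper bounds. Section \ref{sec:free} treats the dimension-free regimes, and Section \ref{sec:conclusion} lists open questions.

\section{Related Works}
\label{sec:related}

Learning Stackelberg equilibria from noisy payoffs has been studied for finite games by Bai et al.\ \cite{Bai}. Gan et al.\ \cite{Gan} obtained almost tight sample bounds for the robust equilibrium of such games. There the learner estimates payoff matrices entry by entry. Here the follower has a convex decision set, each sample reveals an entire loss function, and the question is the dependence on the dimension.

The closest technical work concerns SAA for one risk-neutral convex program. Shalev-Shwartz et al.\ \cite{SSSS} showed that its sample size depends on the dimension. Feldman \cite{Feldman} proved the lower bounds $\Omega(n/\epsilon+1/\epsilon^2)$ for SAA and $\Omega(n/\epsilon^2)$ for uniform convergence; see also Burla and Livni \cite{BL}. The dimension dependence in these bounds is specific to the method, while ours applies to all methods. We borrow Feldman's device of indexing convex losses by random subsets of a spherical code, and combine it with the classical $\chi^2$ method for mixtures \cite{Tsybakov}.

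Carmon, Livni and Yehudayoff \cite{CLY} proved that $O(n\ln(1/\epsilon)/\epsilon+1/\epsilon^2)$ samples suffice for risk-neutral SAA. They split the loss into an affine part and a nonnegative remainder with small mean. Lemma \ref{lem:affine} extends that idea to spectral risk. The new difficulty is that the affine part changes with the leader's choice. Our chaining draws on Talagrand's treatment of ellipsoids \cite{Talagrand} and on the contraction principle of van Handel \cite{vH}.

For risk-averse programs, Guigues, Kr\"atschmer and Shapiro \cite{GKS} and Kr\"atschmer \cite{Kr} analyze SAA with a given risk measure. Leqi et al.\ \cite{Leqi} give guarantees for many risk measures simultaneously. They proceed through uniform convergence over decisions, which by Feldman's bound cannot yield our rate. The Lipschitz stability of $\epsilon$-optimal sets of convex programs goes back to Attouch and Wets \cite{AW}. We need a version in which the objective is estimated only with relative error, one spectrum at a time.

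\section{Problem Formulation}
\label{sec:problem}

In this section, we recall the model of \cite{LZ}, fix its normalization, and define the sample complexity. A number $K\ge2$ is fixed throughout. The letter $C$ denotes positive constants that depend only on $K$ and may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Risk Preference Types}

Let $\VaR_\alpha(Z)$ be the $\alpha$-quantile of a bounded loss $Z$, and let $\AVaR_\alpha(Z)=(1-\alpha)^{-1}\int_\alpha^1\VaR_u(Z)\,du$. A risk measure is coherent if it is monotone, convex, translation equivariant and positively homogeneous. Law-invariant risk measures are defined on the bounded random variables of an atomless space, so they can be applied to any bounded law. An \emph{instance} in dimension $n$ consists of the following data.

\begin{itemize}
\item[(S1)] A nonempty compact convex subset $X$ of the unit ball of $\R^n$, and a loss $f:X\times\Xi\to[0,1]$ that is measurable in $\xi$, and convex and $1$-Lipschitz in $x$.
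\item[(S2)] A bounded Borel set $\Theta\subset\R$ of RPTs, and law-invariant coherent risk measures $\rho_\theta\le\AVaR_{1-1/K}$, measurable in $\theta$. The set of probability measures on $\Theta$ is $\cQ$.
\item[(S3)] A $1$-Lipschitz loss $L:X\to\R$, a weight $\gamma>0$, and an initial distribution $\mu^0\in\cQ$.
\end{itemize}

Condition (S2) covers $\AVaR_\alpha$ for $\alpha\le1-1/K$ and the absolute semideviation measures considered in \cite{LZ}, together with their mixtures and maxima.

\subsection{Solution Concepts}

Let $\xi$ have law $P$. Given $\mu\in\cQ$, the follower's cost, optimal value and $\epsilon$-optimal set are
\[
U_\mu(x)=\int_\Theta\rho_\theta[f(x,\xi)]\,d\mu(\theta),\qquad U_\mu^*=\min_XU_\mu,\qquad X^\epsilon(\mu)=\{x\in X:U_\mu(x)\le U^*_\mu+\epsilon\}.
\]
With $W_1$ the order-$1$ Wasserstein distance, the leader's robust cost is
\begin{equation}
J^\epsilon(\mu)=\max_{x\in X^\epsilon(\mu)}L(x)+\gamma W_1(\mu,\mu^0).
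\label{eq:J}
\end{equation}

\begin{definition}
(Design.) A distribution $\hat\mu\in\cQ$ is an \emph{$(\epsilon,\delta)$-design} if $J^\epsilon(\hat\mu)\le\inf_{\cQ}J^\epsilon+\delta$.
\end{definition}

These are exactly the leader's strategies in the $\epsilon$-robust $\delta$-approximate Stackelberg equilibria of \cite[Definition 2]{LZ}. The leader knows the instance but not $P$. A \emph{rule} is any map, possibly randomized, from i.i.d.\ samples $\xi_1,\dots,\xi_N$ to $\cQ$.

\begin{definition}
\label{def:N}
(Sample complexity.) $N^*(n,\epsilon,\delta,\beta)$ is the least $N$ such that every instance in dimension $n$ has a rule that, for every $P$, returns an $(\epsilon,\delta)$-design with probability at least $1-\beta$.
\end{definition}

Replacing $P$ by the empirical measure $P_N$ defines $\hat U_\mu$, $\hat U^*_\mu$, $\hat X^\epsilon(\mu)$ and $\hat J^\epsilon$. The \emph{SAA rule} returns any $\delta/2$-minimizer of $\hat J^\epsilon$.

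\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\ge2$, $\epsilon,\delta\in(0,1/128]$ and $\beta\in(0,1/8]$,
\[
c\left(\frac{n}{\epsilon\delta^2}+\frac{\ln(1/\beta)}{\epsilon^2\delta^2}\right)\le N^*(n,\epsilon,\delta,\beta)\le C\left(\frac{n}{\epsilon\delta^2}+\frac{\ln(1/\beta)}{\epsilon^2\delta^2}\right).
\]
The lower bound holds already for instances with the two types $\E$ and $\AVaR_{1/2}$, with $L(x)=\|x\|$ and $\gamma\le\delta/2$. The upper bound is attained by the SAA rule.
\end{theorem}

\section{Game Analysis and the Lower Bound}
\label{sec:lower}

In this section, we first construct a game in which a successful design reveals the width of the follower's $\epsilon$-optimal set. We then show that this width is hard to test.

\subsection{From Design to Testing}
\label{sec:gadget}

Let $\Theta=\{0,1\}$, $\rho_0=\E$ and $\rho_1=\AVaR_{1/2}$, and identify $\mu$ with the weight of type $1$. Note that $W_1\le1$. Write $x=(z,y)\in\R\times\R^{n-1}$, and suppose that $|z|\le1/2$ on $X$. The sample $\xi$ consists of a fair coin $B\in\{0,1\}$ and an independent variable that specifies a convex $\frac12$-Lipschitz function $\psi:X\to[0,1/4]$. Set
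\[
f(x,\xi)=\psi(x)+\frac18+\frac B2+\frac z4\Big(B-\frac34\Big).
\]
This loss lies in $[1/32,15/32]$ if $B=0$ and in $[19/32,29/32]$ if $B=1$, and it satisfies (S1). Its upper half is the event $B=1$, so $\AVaR_{1/2}[f]=\E[f\mid B=1]$. Up to a term independent of $x$,
\begin{equation}
U_\mu(x)=\E\psi(x)+\tau z,\qquad \tau=\frac{2\mu-1}{16}.
\label{eq:tilt}
\end{equation}
The leader thus chooses a tilt $\tau\in[-1/16,1/16]$.

\begin{lemma}
\label{lem:test}
Let $\epsilon,\delta\le1/128$, $\gamma\le\delta/2$, $L(x)=\|x\|$ and $X=\{(z,y):z\ge0,\ 2z+\|y\|\le1\}$. Suppose that $\E\psi(x)=\phi(y)+\mathrm{const}$ with $\phi$ positively homogeneous, and put
\[
a=\min_{\|y\|=1}\phi(y),\qquad a_\pm=2\epsilon(1\pm4\delta).
\]
If $a=a_+$, every $(\epsilon,\delta)$-design has $\tau\ge0$. If $a=a_-$, every $(\epsilon,\delta)$-design has $\tau<0$.
\end{lemma}

\begin{proof}
In both cases $\epsilon\le a\le1/16$. Let $M(\tau)$ be the maximum of $L$ over the $\epsilon$-optimal set.

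If $\tau\ge0$, the origin is optimal, and some point $(0,y)$ with $\|y\|=\epsilon/a$ is $\epsilon$-optimal. Hence $M(\tau)\ge\epsilon/a$. Equality holds at $\tau=1/16$, where $\epsilon$-optimal points satisfy $a\|x\|\le z/16+a\|y\|\le\epsilon$.

If $\tau<0$, the point $(1/2,0)$ is optimal, so $M(\tau)\ge1/2$. Equality holds at $\tau=-1/16$. Indeed, $\epsilon$-optimal points then have $u:=1-2z\le32\epsilon\le1/4$, and so $\|x\|^2\le(1-u)^2/4+u^2\le1/4$.

Finally, $\epsilon/a_+<1/2-3\delta/2$ and $\epsilon/a_->1/2+3\delta/2$, while the design cost lies in $[0,\delta/2]$. A tilt of the wrong sign therefore loses more than $\delta$.
\end{proof}

\subsection{A Hidden Direction}

For $\lambda\in(0,1)$, a \emph{$\lambda$-code} is a set $\cV$ of unit vectors in $\R^{n-1}$ with pairwise inner products at most $\lambda$ and with $|\cV|\ge e^{\lambda^2(n-1)/2}$. To obtain one, take a maximal set of normalized sign vectors with such inner products. Every normalized sign vector then has inner product above $\lambda$ with some member. By Hoeffding's inequality, each member accounts for a fraction at most $e^{-\lambda^2(n-1)/2}$ of them.

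Consider a random pair $(I,S)$, where $I$ is Bernoulli with mean $p$. If $I=0$, then $S=\emptyset$. If $I=1$, then $S$ contains each $u\in\cV$ independently with probability $q_u$. Under $P_0$, all $q_u$ equal $1/2$. Under $P_v$, for $v\in\cV$, only $q_v$ is changed, to $1/2+\Delta$ with $|\Delta|\le1/2$. We write $\TV$ for the total variation distance.

\begin{lemma}
\label{lem:chi}
For nonempty $\mathcal W\subset\cV$, the mixture $\bar P=|\mathcal W|^{-1}\sum_{v\in\mathcal W}P_v^{\otimes N}$ satisfies
\[
4\,\TV(\bar P,P_0^{\otimes N})^2\le \exp(4p\Delta^2N)/|\mathcal W|.
\]
\end{lemma}

\begin{proof}
The likelihood ratio $dP_v/dP_0$ is $\Lambda_v=1+2\Delta I(2\cdot\mathbf 1_{v\in S}-1)$. Under $P_0$, we have $\E\Lambda_u\Lambda_v=1+4p\Delta^2\mathbf 1_{u=v}$. Hence the $\chi^2$ divergence of $\bar P$ from $P_0^{\otimes N}$ equals $((1+4p\Delta^2)^N-1)/|\mathcal W|$. It dominates $4\,\TV^2$ by the Cauchy--Schwarz inequality.
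\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
It suffices to obtain each term separately. We use the game of Lemma \ref{lem:test} with two choices of $\psi$.

\emph{The dimension term.} Let $\cV$ be a $\frac12$-code, and take $\psi(x)=\frac14Ig_S(y)$, where
\[
g_S(y)=\max\{\langle w,y\rangle:\ \|w\|\le1,\ \langle w,v\rangle\le7/8\ \text{ for all }v\in S\}.
\]
The function $g_S$ is convex, positively homogeneous and $1$-Lipschitz, and $\frac78\|y\|\le g_S(y)\le\|y\|$.

Distinct $u,v\in\cV$ have $\|u+v\|\le\sqrt3<7/4$. A unit vector $y$ therefore satisfies $\langle y,v\rangle>7/8$ for at most one $v\in\cV$, and $g_S(y)=1$ unless that $v$ exists and lies in $S$. Moreover, $g_S(v)=7/8$ when $v\in S$. Consequently,
\[
a=\frac p4\Big(1-\frac18\max_{v\in\cV}q_v\Big).
\]
Choose $p=64a_+/15\in[8\epsilon,9\epsilon]$ and $\Delta=512\epsilon\delta/p\le64\delta\le1/2$. Then $a=a_+$ under $P_0$, and $a=a_-$ under every $P_v$. By Lemma \ref{lem:test}, a successful rule distinguishes $P_0^{\otimes N}$ from the mixture over $\cV$ with both errors at most $1/8$. Their total variation distance is thus at least $3/4$. Lemma \ref{lem:chi} gives $4p\Delta^2N\ge\ln|\cV|\ge(n-1)/8$, so $N\ge cn/(\epsilon\delta^2)$.

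\emph{The confidence term.} Take $\psi(x)=a_+\|y\|+(1+Zy_1)/16$ with a random sign $Z$. Then $a=a_+$ if $\E Z=0$, and $a=a_-$ if $\E Z=256\epsilon\delta$. The Kullback--Leibler divergence of the second law from the first is at most $(256\epsilon\delta)^2$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov}, the two errors of any test sum to at least $\frac12\exp(-N(256\epsilon\delta)^2)$. Hence $N(256\epsilon\delta)^2\ge\ln(1/(4\beta))\ge\frac13\ln(1/\beta)$.
\end{proof}

\section{Sample Approximation of STRIPE}
\label{sec:upper}

In this section, we show that the lower bound is attained. We write $\mathbb H$ for the Hausdorff distance.

\begin{theorem}
\label{thm:sets}
Assume (S1) and (S2). Let $\epsilon,\delta\in(0,1]$, $\beta\in(0,1/2]$ and $N\ge C(n\epsilon+\ln(1/\beta))/(\epsilon\delta)^2$. Then, with probability at least $1-\beta$,
\[
\mathbb H\big(\hat X^\epsilon(\mu),X^\epsilon(\mu)\big)\le\delta\qquad\text{for all }\mu\in\cQ.
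\]
\end{theorem}

Applied with $\delta/4$, this gives $\sup_{\cQ}|\hat J^\epsilon-J^\epsilon|\le\delta/4$, and the upper bound in Theorem \ref{thm:main} follows. The proof repeatedly uses the minimax theorem for continuous convex-concave functions on compact convex sets.

\subsection{The Kusuoka Representation}

Let $\cS$ be the set of nondecreasing right-continuous spectra $\eta:[0,1)\to[0,K]$ with integral $1$. It is convex, and compact in $\mathcal L_1$. Put
\[
\rho^\eta(Z)=\int_0^1\eta(\alpha)\VaR_\alpha(Z)\,d\alpha,\qquad F_\eta(x)=\rho^\eta[f(x,\xi)],\qquad F^*_\eta=\min_XF_\eta,
\]
and let $\hat F_\eta$, $\hat F^*_\eta$ be the empirical versions.

The risk measure $\int\rho_\theta\,d\mu$ is law-invariant, coherent and dominated by $\AVaR_{1-1/K}$, hence $\mathcal L_1$-continuous. By Kusuoka's theorem \cite{Kusuoka}, it is a supremum of mixtures of AV@Rs. Testing the domination on indicators of small events shows that each of these mixtures equals $\rho^\eta$ for some $\eta\in\cS$. The set $\cS_\mu=\{\eta\in\cS:\rho^\eta\le\int\rho_\theta\,d\mu\}$ is compact and convex, and
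\begin{equation}
U_\mu=\max_{\eta\in\cS_\mu}F_\eta,\qquad U^*_\mu=\max_{\eta\in\cS_\mu}F^*_\eta.
\label{eq:kusuoka}
\end{equation}
The second identity is the minimax theorem. Both hold for the empirical quantities, with the same $\cS_\mu$.

For measurable $t:[0,1)\to[0,1]$, define
\[
\varphi_{\eta,t}(z)=\int_{[0,1)}\big[(1-\alpha)t(\alpha)+(z-t(\alpha))_+\big]\,d\eta(\alpha),\qquad z\in[0,1],
\]
where the measure $d\eta$ has an atom $\eta(0)$ at $0$. This function is convex, nondecreasing and $K$-Lipschitz, with values in $[0,K]$. The Rockafellar--Uryasev formula \cite{RU} states that $(1-\alpha)\AVaR_\alpha(Z)=\min_{u}\{(1-\alpha)u+\E(Z-u)_+\}$, with the minimum attained at a quantile. Integrating it, as in \cite[Proposition 2]{LZ}, gives
\begin{equation}
\rho^\eta(Z)=\min_t\E\varphi_{\eta,t}(Z)\qquad\text{for }0\le Z\le1.
\label{eq:RU}
\end{equation}

For a triple $\omega=(\eta,t,x)$, write $x_\omega=x$ and $h_\omega(\xi)=\varphi_{\eta,t}(f(x,\xi))$. For $s>0$, the nearly optimal triples are
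\[
\Omega_s=\{\omega=(\eta,t,x):\ \eta\in\cS,\ x\in X,\ \E h_\omega\le F^*_\eta+s\}.
\]
Let $\Phi_\eta(u)=\int_0^u\eta$, and consider the following pseudometric, which ignores $x$:
\[
\dd(\omega,\omega')=\|\Phi_\eta-\Phi_{\eta'}\|_\infty+\|\varphi_{\eta,t}-\varphi_{\eta',t'}\|_\infty .
\]
Since $\rho^\eta(Z)=\int_0^1[1-\Phi_\eta(\Pr(Z\le z))]\,dz$ for $0\le Z\le 1$, we have $|F^*_\eta-F^*_{\eta'}|\le\dd(\omega,\omega')$. By Bronshtein's theorem \cite{Bronshtein}, the convex $K$-Lipschitz functions $[0,1]\to[0,K]$ can be covered by $\exp(Cu^{-1/2})$ uniform balls of radius $u\in(0,1]$. Therefore
\begin{equation}
\text{the triples can be split into at most $\exp(Cu^{-1/2})$ sets of $\dd$-diameter at most $u$.}
\label{eq:entropy}
\end{equation}

\subsection{Affine Approximation of the Follower's Problem}

The next lemma shows that nearly optimal losses with similar preferences share an approximate affine model. The norms $\|\cdot\|_p$ refer to $\mathcal L_p(P)$.

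\begin{lemma}
\label{lem:affine}
Suppose that $\Xi$ is finite. For each triple $\omega'$ there is an affine map $\ell_{\omega'}:\R^n\to\mathcal L_2(P)$ with linear part $(A_{\omega'}v)(\xi)=\langle g(\xi),v\rangle$, where $\|g(\xi)\|\le K$, such that for all $\omega\in\Omega_s$,
\[
\|h_\omega-\ell_{\omega'}(x_\omega)\|_\infty\le C,\qquad\|h_\omega-\ell_{\omega'}(x_\omega)\|_1\le s+3\,\dd(\omega,\omega').
\]
In particular, $\|h_\omega-\ell_{\omega'}(x_\omega)\|_2\le C\sqrt{s+\dd(\omega,\omega')}$.
\end{lemma}

\begin{proof}
Let $\omega'=(\eta',t',x')$. The dual representation writes $\rho^{\eta'}(Z)$ as the maximum of $\E\zeta Z$ over a compact convex set of densities $\zeta$ with values in $[0,K]$. By the minimax theorem, one of these densities satisfies $\min_X\E\zeta f(x,\xi)=F^*_{\eta'}$. Let $x^*$ attain this minimum.

Extend each $f(\cdot,\xi)$ to a convex $1$-Lipschitz function on $\R^n$. The optimality condition and the subdifferential sum rule provide subgradients $g_0(\xi)$ at $x^*$ with $\langle\E\zeta g_0,x-x^*\rangle\ge0$ on $X$.

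Let $b(\xi)$ be the maximum of $\zeta(\xi)z-\varphi_{\eta',t'}(z)$ over $z\in[0,1]$, attained at $Z(\xi)$. Then $|b|\le K$. Also $\E b\le0$, because $\E\zeta Z\le\rho^{\eta'}(Z)\le\E\varphi_{\eta',t'}(Z)$. Define
\[
\ell_{\omega'}(x)=\zeta\,\big[f(x^*,\cdot)+\langle g_0,x-x^*\rangle\big]-b.
\]
For $x\in X$, we have
\[
|\ell_{\omega'}(x)|\le4K,\qquad \ell_{\omega'}(x)\le\zeta f(x,\cdot)-b\le\varphi_{\eta',t'}(f(x,\cdot)),\qquad\E\ell_{\omega'}(x)\ge F^*_{\eta'}.
\]
Thus $R=h_\omega-\ell_{\omega'}(x_\omega)$ satisfies $|R|\le5K$, $R\ge-\dd(\omega,\omega')$ and $\E R\le s+\dd(\omega,\omega')$. The claims follow from $\E|R|=\E R+2\E R_-$ and $\|R\|_2^2\le\|R\|_1\|R\|_\infty$.
\end{proof}

\subsection{Uniformity over Risk Preferences}

We now combine the affine models across all scales of $\dd$.

\begin{proposition}
\label{prop:chain}
For $s>0$ and $b\ge1$, with probability at least $1-e^{-b}$,
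\[
\sup_{\omega\in\Omega_s}|(P_N-P)h_\omega|\le C\left(\sqrt{\frac{b+sn}{N}}+\frac nN\right).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} Since $\Omega_s$ increases with $s$, we may assume $s\ge1/n$. The class $\{h_\omega\}$ is totally bounded in the uniform norm, so the supremum may be taken over a countable set. Changing one sample changes it by at most $K/N$. By the bounded differences inequality \cite{BLM}, it exceeds its mean by more than $K\sqrt{b/(2N)}$ with probability at most $e^{-b}$, and likewise below the mean. It therefore suffices to prove, for each finite $\Omega\subset\Omega_s$, that with probability at least $1/2$,
\begin{equation}
\max_{\omega\in\Omega}|(P_N-P)h_\omega|\le C\big(\sqrt{sn/N}+n/N\big).
\label{eq:goal}
\end{equation}

We may also assume that $\Xi$ is finite. Indeed, the convex $1$-Lipschitz functions $X\to[0,1]$ form a compact set in the uniform norm. Rounding $f(\cdot,\xi)$ to a sufficiently fine finite net of this set changes the left side of \eqref{eq:goal} by at most $1/N$, and replaces $s$ by at most $2s$.

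We use Bernstein's inequality \cite{BLM} with a union bound, in the following form. If $G$ is a finite set of bounded functions, $j\ge0$ and $H\ge\ln|G|+j+5$, then with probability at least $1-2e^{-j-5}$,
\begin{equation}
|(P_N-P)g|\le2\|g\|_2\sqrt{H/N}+2\|g\|_\infty H/N\qquad\text{for all }g\in G.
\label{eq:bernstein}
\end{equation}
Each index $j$ is used at most three times below, so the total failure probability is less than $1/2$.

\emph{Step 2: partitions.} For nonempty $D\subset\Omega$, let $(x_D,h_D)$ be a point of the convex hull of $\{(x_\omega,h_\omega):\omega\in D\}$ whose first component has the least norm. Let $\sigma_1(\omega)\ge\sigma_2(\omega)\ge\cdots$ be the singular values of $A_\omega$, padded with zeros. Their squares sum to $\E\|g\|^2\le K^2$, so
\begin{equation}
\sum_{k\ge1}2^k\sigma_{2^k}(\omega)^2\le2K^2.
\label{eq:singular}
\end{equation}

Let $m$ be the least positive integer with $2^m\ge n$. Starting from $\cP_0=\{\Omega\}$, we build nested partitions $\cP_1,\dots,\cP_m$. To obtain $\cP_k$, split each $D\in\cP_{k-1}$ twice.

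First, use \eqref{eq:entropy} to split $D$ into at most $e^{C2^k}$ pieces of $\dd$-diameter at most $4^{-k}$. In each piece $E$, choose a representative $\omega'$ that \emph{minimizes} $\sigma_{2^k}$ over $E$. Put $A=A_{\omega'}$, and let $\Pi$ be the orthogonal projection onto the span of its first $\min(2^k,n)$ right singular vectors. Then
\begin{equation}
\|A\Pi v\|_2\le\|Av\|_2,\qquad\|A(v-\Pi v)\|_2\le\sigma_{2^k}(\omega)\|v\|\qquad\text{for all }\omega\in E,\ v\in\R^n.
\label{eq:tail}
\end{equation}

Second, split $E$ according to the vectors $w_\omega=A\Pi(x_\omega-x_D)$, so that any $\omega,\tilde\omega$ in the same cell satisfy
\begin{equation}
\|w_{\tilde\omega}-w_\omega\|_2\le\tfrac1{20}\|w_\omega\|_2+2^{-k}.
\label{eq:quantize}
\end{equation}
This needs at most $e^{C2^k}$ cells. Indeed, the vectors lie in a ball of radius $2K$ and dimension at most $2^k$. Keep the central ball of radius $2^{-k-1}$ as one cell, and apply the volumetric covering bound to each of the remaining dyadic shells, of which there are at most $Ck$. Altogether, $|\cP_k|\le e^{C2^k}$.

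\emph{Step 3: the length of a chain.} Fix $\omega\in\Omega$. Let $D_k$ be its cell in $\cP_k$, put $(x_k,h_k)=(x_{D_k},h_{D_k})$ for $k\le m$, and put $(x_{m+1},h_{m+1})=(x_\omega,h_\omega)$. Write $r_k=\|x_{k+1}-x_k\|$ and $e_k=\|h_{k+1}-h_k\|_2$. We claim that
\begin{equation}
\Gamma:=\sum_{k=0}^m2^{k/2}e_k\le C\sqrt{sn}.
\label{eq:length}
\end{equation}
The point $x_k$ has the least norm in a convex set containing $x_{k+1}$. Hence $r_k^2\le\|x_{k+1}\|^2-\|x_k\|^2$, and $\sum_kr_k^2\le1$.

Let $1\le k\le m$, and let $\omega',A,\Pi$ belong to the piece that contains $D_k$. The cell $D_{k-1}$ contains $\omega'$ and has $\dd$-diameter at most $C4^{-k}$. Lemma \ref{lem:affine} and the convexity of the norm give
\begin{equation}
\|h_j-\ell_{\omega'}(x_j)\|_2\le C(\sqrt s+2^{-k})\qquad\text{for }k-1\le j\le m+1.
\label{eq:model}
\end{equation}
By \eqref{eq:quantize} and convexity, both $A\Pi x_k$ and $A\Pi x_{k+1}$ lie within $\frac1{20}\|w_\omega\|_2+2^{-k}$ of $A\Pi x_\omega$. Together with \eqref{eq:tail}, this yields
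\[
\|A(x_{k+1}-x_k)\|_2\le\tfrac1{10}\|A(x_\omega-x_{k-1})\|_2+2^{1-k}+\sigma_{2^k}(\omega)r_k.
\]
Applying \eqref{eq:model} on both sides, we obtain
\[
e_k\le\frac1{10}\sum_{j=k-1}^me_j+\sigma_{2^k}(\omega)r_k+C(\sqrt s+2^{-k}).
\]
Multiply by $2^{k/2}$ and sum over $1\le k\le m$. For the first term, use $\sum_{k\le j+1}2^{k/2}\le5\cdot2^{j/2}$. For the second, use the Cauchy--Schwarz inequality and \eqref{eq:singular}. Since $e_0\le K$ and $2^m\le2n$, the result is
\[
\Gamma\le K+\Gamma/2+\sqrt2K+C(\sqrt{sn}+1).
\]
As $sn\ge1$, this proves \eqref{eq:length}.

The function $h_0$ does not depend on $\omega$. For $k<m$, the increment $h_{k+1}-h_k$ is determined by $D_{k+1}$ and is bounded by $K$. Apply \eqref{eq:bernstein} to $h_0$, and to these increments with $H=C2^k$. By \eqref{eq:length}, $|(P_N-P)h_m|$ is bounded by the right side of \eqref{eq:goal} for all $\omega$ simultaneously.

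\emph{Step 4: the final cells.} Fix $D\in\cP_m$ and $\omega'\in D$. Put $A=A_{\omega'}$ and $R_\omega=h_\omega-\ell_{\omega'}(x_\omega)$. For $\omega\in D$, Lemma \ref{lem:affine} and \eqref{eq:length} give
\[
\|R_\omega\|_1\le s+3\cdot4^{-m}\le4s,\qquad\|R_\omega\|_2\le C\sqrt s,\qquad\|h_\omega-h_D\|_2\le2^{-m/2}\Gamma\le C\sqrt s.
\]
By convexity, $\|h_D-\ell_{\omega'}(x_D)\|_2\le C\sqrt s$ as well, so $\|A(x_\omega-x_D)\|_2\le C\sqrt s$. The points $x_\omega$ thus lie in a ball of radius $C$ for the norm $|v|=\|v\|+s^{-1/2}\|Av\|_2$ on $\R^n$.

Equip $D$ with the pseudometric $|x_\omega-x_{\tilde\omega}|+\dd(\omega,\tilde\omega)$. By the volumetric bound and \eqref{eq:entropy}, for each $j\ge0$ it contains a $2^{-j}$-net whose cardinality has logarithm at most $C(n(j+1)+2^{j/2})\le Cn2^{j/2}$. If $\omega,\tilde\omega\in D$ are at distance at most $u\le2$, then
\[
\|h_\omega-h_{\tilde\omega}\|_\infty\le Ku,\qquad\|R_\omega-R_{\tilde\omega}\|_\infty\le2Ku,\qquad\|R_\omega-R_{\tilde\omega}\|_1\le8s.
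\]
Therefore $\|h_\omega-h_{\tilde\omega}\|_2\le\sqrt{16Ksu}+\sqrt s\,u\le C\sqrt{su}$.

Join $h_D$ to $h_\omega$ through the points of the successive nets nearest to $\omega$. This chain converges uniformly. Its $j$-th link, $j\ge0$, has uniform norm at most $C2^{-j}$ and $\mathcal L_2$ norm at most $C\sqrt{s2^{-j}}$. Over all cells $D$, this link has at most $\exp(Cn2^{j/2})$ possible values. By \eqref{eq:bernstein},
\[
|(P_N-P)(h_\omega-h_D)|\le C\sum_{j\ge0}\Big(2^{-j/4}\sqrt{sn/N}+2^{-j/2}\,n/N\Big).
\]
Together with Step 3, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Approximation Error}

Proposition \ref{prop:chain} is accurate for $F_\eta(x)$ when $x$ is nearly optimal for $\eta$. A point of $X^\epsilon(\mu)$ can be far from optimal for some spectra in $\cS_\mu$. For those spectra, however, a short step decreases $F_\eta$ by proportionally more. The minimax theorem finds one step that serves all spectra.

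\begin{proof}[Proof of Theorem \ref{thm:sets}]
Let $\kappa=\delta/18$. Apply Proposition \ref{prop:chain} with $s=2^j\epsilon$ and $b=\ln(1/\beta)+j+1$, for every $j\ge0$. For the stated $N$, with probability at least $1-\beta$, each supremum is at most $\kappa s/2$. Every triple then satisfies $|(P_N-P)h_\omega|\le\kappa(\epsilon+\E h_\omega-F^*_\eta)$. Minimizing the resulting upper and lower bounds for $P_Nh_\omega$ over $t$, and using \eqref{eq:RU}, we get
\[
|\hat F_\eta(x)-F_\eta(x)|\le\kappa\,\big(\epsilon+F_\eta(x)-F^*_\eta\big)\qquad\text{for all }\eta\in\cS,\ x\in X.
\]
It follows that $|\hat F^*_\eta-F^*_\eta|\le\kappa\epsilon$. Put $G_\eta=\epsilon+F_\eta-F^*_\eta$ and $\hat G_\eta=\epsilon+\hat F_\eta-\hat F^*_\eta$, so that $|\hat G_\eta-G_\eta|\le2\kappa G_\eta$. With \eqref{eq:kusuoka}, we have
\begin{equation}
|\hat F^*_\eta-F^*_\eta|\le\kappa\epsilon,\quad|\hat U^*_\mu-U^*_\mu|\le\kappa\epsilon,\quad G_\eta\le(1+3\kappa)\hat G_\eta,\quad\hat G_\eta\le(1+3\kappa)G_\eta.
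\label{eq:symmetric}
\end{equation}

Let $x\in\hat X^\epsilon(\mu)$ and $\eta\in\cS_\mu$, and put $T=U^*_\mu+\epsilon-F^*_\eta\ge\epsilon$. Since $\hat F_\eta(x)\le\hat U^*_\mu+\epsilon$, we have $\hat G_\eta(x)\le\epsilon+T+2\kappa\epsilon$. Therefore
\[
F_\eta(x)-F^*_\eta\le(1+3\kappa)(\epsilon+T+2\kappa\epsilon)-\epsilon\le(1+9\kappa)T.
\]
Taking $y$ to be a minimizer of $F_\eta$ and using convexity, we find
\[
\min_{y\in X}F_\eta\big((1-9\kappa)x+9\kappa y\big)\le F^*_\eta+T=U^*_\mu+\epsilon.
\]
This holds for every $\eta\in\cS_\mu$. By the minimax theorem, one $y\in X$ works for all of them. The point $(1-9\kappa)x+9\kappa y$ then lies in $X^\epsilon(\mu)$, within $18\kappa=\delta$ of $x$. Since \eqref{eq:symmetric} is symmetric in the empirical and true quantities, the same argument gives the reverse deviation.
\end{proof}

\begin{remark}
If all types are spectral, then $U_\mu=F_\eta$ and $\hat U_\mu=\hat F_\eta$ for a single $\eta$. By \eqref{eq:symmetric}, every minimizer of $\hat U_\mu$ lies in $X^\epsilon(\mu)$, so the same sample yields both components of the equilibrium. For other types, we claim only that these minimizers lie within $\delta$ of $X^\epsilon(\mu)$.
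\end{remark}

\section{Connection Between Optimality Compromise and Dimension}
\label{sec:free}

In this section, we identify two ways to avoid the dimension term. The leader can accept a large enough optimality compromise, or she can be optimistic. Both rest on the following reduction of the decision set.

\begin{lemma}
\label{lem:polytope}
Assume (S1) and (S2). Let $L_0:X\to\R$ be convex and $1$-Lipschitz, and let $\kappa,\beta\in(0,1]$. From a number of samples depending only on $K,\kappa,\beta$, one can construct a polytope $Y\subset X$, with a number of vertices bounded in terms of $K,\kappa$, such that the following holds with probability at least $1-\beta$. For all $\mu\in\cQ$ and $x\in X$, some $y\in Y$ satisfies
\[
U_\mu(y)\le U_\mu(x)+\kappa,\qquad L_0(y)\le L_0(x)+\kappa.
\]
\end{lemma}

\begin{proof}
Subtract a constant so that $|L_0|\le1$. By compactness, there is a finite list of pairs $(\lambda,\eta)\in[0,1]\times\cS$ with step spectra, depending only on $K,\kappa$, such that every function $\lambda F_\eta+(1-\lambda)L_0$ is uniformly within $\kappa/4$ of a listed one.

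By \eqref{eq:RU}, minimizing a listed function amounts to minimizing $\E[\lambda\varphi_{\eta,t}(f(x,\xi))+(1-\lambda)L_0(x)]$ over $(x,t)$. The integrand is convex and $C$-Lipschitz on a set of diameter at most $C$ in the Euclidean space $\R^n\times\mathcal L_2(d\eta)$. On such a problem, the averaged projected stochastic subgradient method has expected error at most $C/\sqrt N$ \cite{NJLS}. By Markov's inequality and a union bound, a dimension-free $N$ makes all the outputs $\kappa/2$-optimal with probability at least $1-\beta$.

Let $Y$ be the convex hull of their $x$-components. Then, for all $\lambda\in[0,1]$, $\eta\in\cS_\mu$ and $x\in X$,
\[
\min_{y\in Y}\big[\lambda(F_\eta(y)-U_\mu(x))+(1-\lambda)(L_0(y)-L_0(x))\big]\le\kappa.
\]
Applying the minimax theorem first in $\eta$ and then in $\lambda$ proves the claim.
\end{proof}

The linear span of $Y$ has dimension bounded independently of $n$. With $Y$ as the decision set, Theorem \ref{thm:sets} therefore needs only a dimension-free fresh sample. Below we allow each of these two stages failure probability $\beta/2$.

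\subsection{A Sharp Threshold}

Fix $\iota>0$, and consider second-order growth around a unique minimizer $x^*_\mu\in X$:
\begin{equation}
U_\mu(x)\ge U^*_\mu+\iota\|x-x^*_\mu\|^2\qquad\text{for all }x\in X,\ \mu\in\cQ.
\label{eq:growth}
\end{equation}
Define $N^*_\iota$ as in Definition \ref{def:N}, but require success only for those $P$ under which \eqref{eq:growth} holds.

\begin{theorem}
\label{thm:threshold}
Let $\epsilon,\delta,\iota>0$, $\beta\in(0,1/8]$ and $r=\sqrt{\epsilon/\iota}$.

(i) If $\delta>r$, then $\sup_nN^*_\iota(n,\epsilon,\delta,\beta)<\infty$.

(ii) For each $\lambda\in(0,1/3)$ there is $\epsilon_0(\lambda,\iota)>0$ such that, if $\epsilon\le\epsilon_0$, $\delta\le(1-3\lambda)r$ and $n\ge8/\lambda^2$, then
\[
N^*_\iota(n,\epsilon,\delta,\beta)\ge\frac{\lambda^3n}{32\sqrt{\epsilon\iota}}.
\]
\end{theorem}

\begin{proof}
(i) Put $u=\min\{1,(\delta-r)/5\}$, and choose $\kappa\in(0,1]$ with $2\kappa/\iota\le u^2$. Apply Lemma \ref{lem:polytope} with $L_0=0$. The $\kappa$-optimal set of $U_\mu$ on $Y$ lies in $X^{2\kappa}(\mu)$, hence within $u$ of $x^*_\mu$. Theorem \ref{thm:sets} on $Y$, with parameters $\kappa$ and $u$, gives points $\tilde x_\mu$ with $\|\tilde x_\mu-x^*_\mu\|\le2u$ for all $\mu$.

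By \eqref{eq:growth}, $X^\epsilon(\mu)$ contains $x^*_\mu$ and lies within $r$ of it. Thus $\tilde J(\mu)=L(\tilde x_\mu)+\gamma W_1(\mu,\mu^0)$ satisfies $\tilde J-2u\le J^\epsilon\le\tilde J+r+2u$. A $u$-minimizer of $\tilde J$ loses at most $r+5u\le\delta$.

(ii) Let $w=\min\{1/2,1/(64\iota)\}$, and take $\epsilon_0$ small enough that $r\le w$ and $32\epsilon\le\lambda r$. Split a $\lambda$-code $\cV$ into two sets $\cV_+$ and $\cV_-$, each of size at least $|\cV|/3$. Consider the laws $P_v$ of Lemma \ref{lem:chi} with
\[
p=\frac{8\epsilon}{\lambda r}=\frac{8\sqrt{\epsilon\iota}}{\lambda}\le\frac14,\qquad\Delta=-\frac12.
\]
Under $P_v$, the set $S$ never contains $v$. Use the two-type game of Section \ref{sec:gadget} with $X=[-w,w]\times\{\|y\|\le w\}$, $\gamma=\lambda r/2$, and
\begin{align*}
\psi(x)&=\iota\|x\|^2+\tfrac14\max_{u\in S}\big(\langle u,y\rangle-\lambda r\big)_+,\\
L(x)&=\min\big\{\max\{w-z,L_+(y)\},\ \max\{w+z,L_-(y)\}\big\},\qquad L_\pm(y)=\max_{u\in\cV_\pm}\langle u,y\rangle.
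\end{align*}
The maximum over an empty $S$ is zero. The function $\psi$ is convex and $\frac12$-Lipschitz with values in $[0,1/4]$, and $L$ is $1$-Lipschitz. Since $U_\mu-\iota\|\cdot\|^2$ is convex, \eqref{eq:growth} holds. By \eqref{eq:tilt}, $U_\mu$ is, up to a constant, the sum of $\iota z^2+\tau z$ and a nonnegative function of $y$ that vanishes at $0$.

Suppose that the law is $P_v$ with $v\in\cV_+$. If $\tau\le0$, the optimal coordinate $z^*$ is nonnegative. At $(z^*,rv)$ the random part of $\psi$ vanishes almost surely, so this point has excess cost $\iota r^2=\epsilon$. The leader's loss there is at least $\min\{r,w\}=r$.

If $\tau=1/16$, the function $\iota z^2+\tau z$ has slope at least $1/32$ on $[-w,w]$. Every $\epsilon$-optimal point then has $w+z\le32\epsilon\le\lambda r$. It also has $\frac p8(\langle u,y\rangle-\lambda r)\le\epsilon$ for each $u\in\cV_-$, that is, $L_-(y)\le2\lambda r$. This tilt therefore costs the leader at most $2\lambda r+\gamma<r-\delta$.

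Hence every $(\epsilon,\delta)$-design has $\tau>0$ when $v\in\cV_+$. Symmetrically, it has $\tau<0$ when $v\in\cV_-$. A successful rule forces the mixtures over $\cV_+$ and $\cV_-$ to be at total variation distance at least $3/4$, so one of them is at distance at least $3/8$ from $P_0^{\otimes N}$. Lemma \ref{lem:chi} gives $e^{pN}\ge|\cV|/6$. Thus
\[
pN\ge\lambda^2(n-1)/2-\ln6\ge\lambda^2n/4,
\]
which is the claim.
\end{proof}

The bound of \cite[Theorem 2]{LZ} has the form $\sqrt{\epsilon/\iota}\,(\mathrm{Lip}_L+\gamma\mathtt M)$, where $\mathtt M$ is a regularity constant. In our normalization, its first term is $r$. The rule in part (i) approaches this compromise while ignoring the shape of $X^\epsilon(\mu)$. Part (ii) shows that, in the worst case and for small $\epsilon$, a rule with $o(n)$ samples cannot improve on it by any fixed percentage.

\subsection{The Optimistic Perspective}

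An \emph{optimistic $(\epsilon,\delta)$-design} is defined by replacing the maximum in \eqref{eq:J} with a minimum, as in \cite[Remark 1]{LZ}.

\begin{theorem}
\label{thm:optimistic}
Assume (S1)--(S3), let $L$ be convex, and let $\epsilon,\delta,\beta\in(0,1]$. An optimistic $(\epsilon,\delta)$-design can be found with probability at least $1-\beta$ from a number of samples depending only on $K,\epsilon,\delta,\beta$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:polytope} with $L_0=L$ and $\kappa=\epsilon\delta/24$. Let $M_X(\mu)$ and $M_Y(\mu)$ be the minima of $L$ over the $\epsilon$-optimal sets of $U_\mu$ on $X$ and on $Y$. By the lemma, an $\epsilon$-optimal point on $Y$ is $(\epsilon+\kappa)$-optimal on $X$. Conversely, an $\epsilon$-optimal point on $X$ can be replaced by an $(\epsilon+\kappa)$-optimal point on $Y$, at a cost of at most $\kappa$ in $L$.

On either set, moving an $(\epsilon+\kappa)$-optimal point a fraction $\kappa/\epsilon$ of the way to a minimizer makes it $\epsilon$-optimal, and changes $L$ by at most $2\kappa/\epsilon$. Hence $|M_X-M_Y|\le3\kappa/\epsilon=\delta/8$. Theorem \ref{thm:sets} on $Y$ estimates $M_Y$ within $\delta/8$ for all $\mu$. A $\delta/2$-minimizer of this estimate plus the design cost is an optimistic $(\epsilon,\delta)$-design.
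\end{proof}

The lower bound of Theorem \ref{thm:main} uses the convex loss $L(x)=\|x\|$. On those same instances, the optimistic problem is dimension-free, while the robust problem needs $\Omega(n/(\epsilon\delta^2))$ samples.

\section{Concluding Remarks}
\label{sec:conclusion}

Under (S1)--(S3), we have determined the sample complexity of robust risk preference design up to a factor depending only on $K$. Two types suffice for the lower bound, and a continuum of law-invariant coherent types does not increase the order. Under second-order growth around unique minimizers, the dependence on the dimension begins at the optimality compromise $\sqrt{\epsilon/\iota}$, with a constant that is sharp as $\epsilon\to0$.

Three questions remain open here. We have not tracked the dependence on $K$. We have not optimized the dimension-free sample sizes in Section \ref{sec:free}. We also do not know the exact dependence of $N^*_\iota$ on $\epsilon$ and $\delta$ below the threshold.

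\end{document}
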